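\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\def\gringo{\textsc{gringo}}
\def\HTA{\textit{HTA}}
\def\Int{\textit{Int}}
\def\Std{\textit{Std}}
\def\Th{\textit{Th}}
\def\val{\textit{val}}
\def\no{\textit{not}}
\def\num{\overline}
\def\ar{\leftarrow}
\def\rar{\rightarrow}
\def\lrar{\leftrightarrow}
\def\N{\mathbb N}
\def\head#1{\par\medskip\noindent{\bf #1}}

\title{Here and There with Bounded Derivations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The deductive system \HTA\ (here-and-there with arithmetic) is sound, but
not complete, for strong equivalence of mini-\gringo\ programs. We ask which
equivalences it does prove, and what is gained by adding weak forms of
induction. When all true sentences about arithmetic and order are included
among its axioms, \HTA\ derives a program from another if and only if every
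ground rule of the former follows from a bounded number of ground rules of
the latter. For programs satisfying a safety condition, adding induction for
local formulas (roughly, quantifier-free formulas with division and
remainder) captures exactly the propositional derivations of bounded space,
and adding induction for universal formulas captures exactly those of
bounded width. The three systems differ in strength, and none is complete.
For programs that operate on integers only, the additional true sentences
are not needed, and provable equivalence in each system is
$\Sigma^0_3$-complete, although strong equivalence itself is $\Pi^0_2$.
\end{abstract}

\section{Introduction}

A part of an answer set program can be replaced by any strongly equivalent
group of rules without affecting the stable models \citep{lpv01}.
\citet{lif21} showed that strong equivalence in the language mini-\gringo\
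can be established by translating rules into first-order sentences and
reasoning in the system \HTA, whose axioms include all true sentences of
integer arithmetic. He also gave a pair of strongly equivalent programs for
which this method fails, and suggested strengthening the system by induction.

We would like to know exactly when the method succeeds. Consider the rules
\begin{equation}\label{down}
p(X-\num1)\ar p(X)\land X>\num0
\end{equation}
and
\begin{equation}\label{all}
p(\num0\,..\,X)\ar p(X).
\end{equation}
They are strongly equivalent. However, to obtain the implication
$p(\num n)\rar p(\num0)$, which is part of the meaning of~(\ref{all}), we
need~$n$ instances of~(\ref{down}). We will see that this lack of a uniform
bound makes a proof in \HTA\ impossible, and that for programs operating on
integers there is no other obstacle. On the other hand, the long derivation
$$p(\num n)\rar p(\num{n-1}),\quad p(\num n)\rar p(\num{n-2}),\quad\dots,\quad
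p(\num n)\rar p(\num0)$$
is simple in two ways. Its \emph{width}, the number of atoms in a line, is
bounded. It is also \emph{linear}: a line can be forgotten as soon as the next
one is written, so that the derivation runs in bounded space.

Our main theorem shows that these features correspond to forms of induction.
Let $\HTA_0$ be \HTA\ extended by all true sentences about the built-in
symbols. One program can be derived from another in a system on the left
if and only if its ground rules have derivations of the kind shown on the right:
\begin{center}
\begin{tabular}{ll}
$\HTA_0$ & bounded number of premises\\
$\HTA_0$ with induction for local formulas & linear, bounded width\\
$\HTA_0$ with induction for universal formulas & bounded width
\end{tabular}
\end{center}
In the last two lines, the program that we start from is assumed to be
symbol-safe (Section~\ref{sec:ground}). If both programs operate on integers
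only, then $\HTA_0$ can be replaced by \HTA\ throughout. Nothing is assumed
about the length of the derivations in the last two lines, or about the way
they are generated.

\citet{fl23a} obtained a complete system for mini-\gringo\ using inference
rules with infinitely many premises. They later studied a finitary system
with true built-in sentences and induction, and reduced it to a classical
theory \citep{fl25}. To our knowledge, the equivalences provable in \HTA, or
with the restricted induction schemas considered here, have not been
described before.

Our methods come from proof theory. The first line of the table is an
application of Herbrand's theorem. Translating proofs by induction into
propositional proofs, and going back by formalizing soundness, are ideas due
to \citet{cook75} and \citet{pw85}. A connection between one block of bounded
quantifiers and narrow resolution proofs is familiar in bounded arithmetic
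\citep{kra01,bpt14}. In our setting the logic is not classical and the
quantifiers are not bounded, and the presence of true arithmetic among the
axioms turns the connection into a necessary and sufficient condition.

Sections~\ref{sec:back}--\ref{sec:systems} contain definitions.
Section~\ref{sec:main} states the main theorem and its specialization to
positive programs, and gives examples that separate the systems. The two
theorems are proved in Sections~\ref{sec:proof} and~\ref{sec:pos}.
Section~\ref{sec:compl} determines the complexity of provability, and
Section~\ref{sec:future} lists some questions.

\section{Background}\label{sec:back}

\subsection{Programs and Formulas}

We use the notation of \citet{lif21}. \emph{Precomputed terms} are the
numerals~$\num n$, the symbolic constants, \emph{inf} and \emph{sup}. They are
totally ordered, with numerals in their usual order and \emph{sup} greatest.
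Program terms are built from precomputed terms and variables using the
operations $+$, $-$, $\times$, $/$, $\backslash$ and~$..$\,. The body of a
rule is a conjunction of comparisons and atoms, each atom preceded by at most
two occurrences of \no. The head is an atom (in a \emph{basic} rule), an atom
in braces, or empty. A program is a finite set of rules.

Formulas have variables of the sort \emph{generic} and of its subsort
\emph{integer}. Their signature~$\sigma$ consists of the precomputed terms,
the integer functions $+$, $-$, $\times$, the comparison symbols, and the
predicate constants~$p/n$. The letters $C$, $M$, $N$ denote integer variables,
and boldface letters denote tuples. A formula is \emph{built-in} if it
contains no symbols~$p/n$. It is \emph{arithmetical} if, in addition, all its
terms are of the sort \emph{integer}. A built-in sentence is \emph{true} if it
holds when the two sorts range over precomputed terms and over numerals. An
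\emph{instance} of a formula is obtained by substituting precomputed terms of
the appropriate sorts for its free variables.

The translation~$\tau^*$ \citep{lls19,fan20} uses built-in formulas
$\val_t(Z)$, ``$Z$ is a value of~$t$.'' If~$t$ is a variable or is
precomputed, this is $Z=t$. Otherwise it is an existential formula, with
integer bound variables, that equates~$Z$ and each variable of~$t$ with an
integer term. For instance, $\val_{X+\num1}(Z)$ is
$\exists MN(Z=M+N\land M=X\land N=\num1)$. The translation~$\tau^B$ turns an
atom $p({\bf t})$ in the body into
$\exists{\bf Z}(\val_{\bf t}({\bf Z})\land p({\bf Z}))$, and each \no\ puts a
negation in front of $p({\bf Z})$. It turns a comparison $t_1\prec t_2$ into
$\exists Z_1Z_2(\val_{t_1}(Z_1)\land\val_{t_2}(Z_2)\land Z_1\prec Z_2)$.
The sentence $\tau^*R$ is the universal closure of the implication from the
translated body of~$R$ to
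$$\forall{\bf Z}(\val_{\bf t}({\bf Z})\rar p({\bf Z})),\quad
\forall{\bf Z}(\val_{\bf t}({\bf Z})\rar p({\bf Z})\lor\neg p({\bf Z}))
\quad\hbox{or}\quad\bot,$$
according as the head is $p({\bf t})$, $\{p({\bf t})\}$ or empty. For a
program~$\Pi$, $\tau^*\Pi$ is the conjunction of these sentences.

\subsection{Here-and-There and the System HTA}

An \emph{HT-interpretation} is a pair $\langle I,J\rangle$ of sets of
precomputed atoms with $I\subseteq J$. It satisfies an atom if the atom
belongs to~$I$, and treats $\bot$, $\land$, $\lor$ in the usual way. It
satisfies $F\rar G$ if~$J$ satisfies $F\rar G$ classically and
$\langle I,J\rangle$ satisfies~$G$ or does not satisfy~$F$. Satisfaction is
extended to sentences over~$\sigma$ by evaluating terms and comparisons and
reading quantifiers as infinite conjunctions and disjunctions. The words
``valid,'' ``follows'' and ``equivalent,'' when not qualified, refer to this
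semantics. If $\langle I,J\rangle$ satisfies~$F$ then so does
$\langle J,J\rangle$, and the latter means that~$J$ satisfies~$F$ classically.

Programs $\Pi_1$, $\Pi_2$ are strongly equivalent iff $\tau^*\Pi_1$ and
$\tau^*\Pi_2$ are satisfied by the same HT-interpretations
\citep[Lemmas~1 and~2]{lif21}.

By \Int\ we denote intuitionistic logic with equality over~$\sigma$. The
system \HTA\ extends it by the schema
\begin{equation}\label{hosoi}
F\lor(F\rar G)\lor\neg G,
\end{equation}
by some true built-in axioms about order, and by all true arithmetical
sentences. Its theorems are valid \citep[Lemmas~3 and~4]{lif21}. Every valid
propositional formula can be proved intuitionistically from~(\ref{hosoi})
\citep{hos66}.

\section{Ground Rules and Derivations}\label{sec:ground}

Moving the quantifiers over the variables~$Z$ to the front shows that
$\tau^*R$ is equivalent in \Int\ to a sentence
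$$\forall{\bf V}(G_R({\bf V})\rar H_R({\bf V})).$$
Here~$G_R$ is built-in: it is the conjunction of all the \val\ formulas and
comparisons. The formula~$H_R$ is an implication whose antecedent is a
conjunction of formulas $p({\bf Z})$, $\neg p({\bf Z})$,
$\neg\neg p({\bf Z})$, and whose consequent has the form $p({\bf Z})$,
$p({\bf Z})\lor\neg p({\bf Z})$ or~$\bot$.

The \emph{ground rules} of~$R$ are the instances $H_R({\bf v})$ for which
$G_R({\bf v})$ is true. For example, the ground rules of~(\ref{all}) are
$p(\num n)\rar p(\num m)$ for $0\leq m\leq n$. The ground rules of a program
are those of its rules. Their size is bounded, because intervals are split
into their values. Two programs are strongly equivalent iff every ground rule
of either follows from the ground rules of the other. By compactness, it then
follows from finitely many of them.

A \emph{derivation} of~$F$ from a set~$\Gamma$ of propositional formulas is a
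finite sequence of propositional formulas (``lines''), ending with~$F$, in
which every line follows from at most one member of~$\Gamma$ and at most two
earlier lines. It is \emph{linear} if no earlier line other than the
immediately preceding one is ever used. Its \emph{width} is the largest
number of distinct atoms in a line. The width of linear derivations is the
counterpart of the measure known as variable space in proof complexity.

A program is \emph{symbol-safe} if, in each of its ground rules, every
argument that is not a numeral either occurs in the program or is an argument
of an unnegated atom in the antecedent. This is so, for instance, if every
variable of every rule is an argument of an unnegated atom in the body, or
occurs in the scope of an operation, or is the left-hand side of a comparison
$X=t$ in which~$t$ is not a variable.

A program is \emph{numerical} if all precomputed terms in its terms are
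numerals, and every variable of every rule occurs in that rule in the scope
of an operation. Numerical programs are symbol-safe. Rules~(\ref{down})
and~(\ref{all}) are numerical.

\section{Three Deductive Systems}\label{sec:systems}

Following \citet{fl25}, we denote the set of true built-in sentences by \Std.
The system $\HTA_0$ is \HTA\ with \Std\ added. The addition supplies facts
about non-numerals, such as $\neg\exists N(N=a)$ for a symbolic constant~$a$.
It includes excluded middle for all built-in formulas.

A formula is \emph{flat} if it is a propositional combination of atomic
formulas and built-in formulas. A \emph{block} is a formula $\forall{\bf V}F$
(a \emph{universal} block) or $\exists{\bf V}F$, where~$F$ is flat
and~$\bf V$ may be empty. A block is \emph{determinate} if it has the form
$\exists{\bf V}(G\land F)$, where~$G$ is built-in and, for any values of its
other free variables, is true for at most one value of~$\bf V$. A formula is
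\emph{local} if it is a propositional combination of flat formulas and
determinate blocks.

For example, $\tau^B$ transforms every literal without intervals into a
determinate block. Thus local formulas include everything that can be written
using connectives and interval-free mini-\gringo\ terms. The translation of a
program is equivalent in \Int\ to a universal block.

The \emph{induction axiom} for a formula $F(N)$ is the universal closure of
$$F(\num0)\land\forall N(N\geq\num0\land F(N)\rar F(N+\num1))
\rar\forall N(N\geq\num0\rar F(N)).$$
The system $\HTA_1$ is $\HTA_0$ with the induction axioms for local formulas.
The system $\HTA_2$ is $\HTA_0$ with the induction axioms for propositional
combinations of blocks; it contains $\HTA_1$. We will also consider the schema
\begin{equation}\label{sqht}
\exists V(F\rar\forall VF)
\end{equation}
\citep{lpv07}, which is the other addition to \HTA\ proposed by \citet{lif21}.

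\section{Characterizing Provability}\label{sec:main}

\noindent{\bf Theorem 1.} {\it Let $\Pi_1$, $\Pi_2$ be mini-\gringo\ programs,
and let~$\Gamma$ be the set of ground rules of~$\Pi_1$. In parts~(b) and~(c),
assume that~$\Pi_1$ is symbol-safe. The implication
$\tau^*\Pi_1\rar\tau^*\Pi_2$ is provable
\begin{itemize}
\item[(a)] in $\HTA_0$ iff, for some~$k$, every ground rule of~$\Pi_2$ follows
from at most~$k$ members of~$\Gamma$;
\item[(b)] in $\HTA_1$ iff, for some~$k$, every ground rule of~$\Pi_2$ has a
linear derivation from~$\Gamma$ of width at most~$k$;
\item[(c)] in $\HTA_2$ iff, for some~$k$, every ground rule of~$\Pi_2$ has a
derivation from~$\Gamma$ of width at most~$k$.
\end{itemize}
These assertions remain true if schema~(\ref{sqht}) is added to the systems,
if induction in~(c) is restricted to universal blocks, and, when both programs
are numerical, if the systems are based on \HTA\ instead of $\HTA_0$. The
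``only if'' parts do not require symbol-safety.}

\medskip
By the ``only if'' parts, all three systems are sound for strong equivalence.
For the original system we obtain:

\head{Corollary.} {\it For numerical programs $\Pi_1$, $\Pi_2$, the
equivalence $\tau^*\Pi_1\lrar\tau^*\Pi_2$ is provable in \HTA\ iff, for
some~$k$, every ground rule of either program follows from at most~$k$ ground
rules of the other. Adding~(\ref{sqht}) yields no new equivalences between
such programs.}

\medskip
A program is \emph{positive} if its rules are basic and do not contain \no.
Its ground rules have the form $B\rar h$, where we identify the
conjunction~$B$ with a set of atoms. A positive program \emph{computes~$h$
from~$B$ with memory~$k$} if~$B$ can be transformed into a set containing~$h$,
never holding more than~$k$ atoms, by steps of two kinds: deleting an atom,
and adding the consequent of a ground rule whose antecedent is contained in
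the current set.

\head{Theorem 2.} {\it Let $\Pi_1$, $\Pi_2$ be positive symbol-safe programs.
\begin{itemize}
\item[(a)] They are strongly equivalent iff $\tau^*\Pi_1\lrar\tau^*\Pi_2$ is
provable in $\HTA_2$.
\item[(b)] The implication $\tau^*\Pi_1\rar\tau^*\Pi_2$ is provable in
$\HTA_1$ iff there is a~$k$ such that, for every ground rule $B\rar h$
of~$\Pi_2$, the program~$\Pi_1$ computes~$h$ from~$B$ with memory~$k$.
\end{itemize}}

The following examples show that each system proves more equivalences than
the one before it, and that the strongest is still incomplete.

\head{Example 1.} The equivalence of rules~(\ref{down}) and~(\ref{all}) is
provable in $\HTA_1$. Indeed, the ground rules of~(\ref{down}) are among those
of~(\ref{all}), and in the other direction we have the linear derivations of
width~2 described in the introduction. It is not provable in $\HTA_0$. For
$1\leq j\leq n$, the set $\{p(\num j),\dots,p(\num n)\}$ falsifies
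$p(\num n)\rar p(\num0)$ and satisfies all ground rules of~(\ref{down}) except
$p(\num j)\rar p(\num{j-1})$. So all~$n$ of these ground rules are needed.

Each of the two rules has a finite stable model, and this remains so after
adding any finite set of facts. This answers the question of
\citet[Section~7]{lif21} whether the incompleteness of \HTA\ can be
demonstrated with finite stable models.

\head{Example 2.} Let~$\Pi_1$ be the program
$$\begin{array}{l}
p(X)\ar p(\num2\times X)\land p(\num2\times X+\num1),\\
p(X\,..\,(\num2\times X-\num1))\ar q(X),
\end{array}$$
and let~$\Pi_2$ be obtained by changing the second head to
$p(\num1\,..\,(\num2\times X-\num1))$. The programs are strongly equivalent,
because for $n\geq1$ the first rule leads from
$p(\num n),\dots,p(\num{2n-1})$ to $p(\num{n-1}),\dots,p(\num1)$. By
Theorem~2(a), this equivalence is provable in $\HTA_2$.

It is not provable in $\HTA_1$. The atoms that~$\Pi_1$ can add, starting from
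$q(\num{2^m})$, are $p(\num j)$ for $1\leq j<2^{m+1}$. They form a complete
binary tree of height~$m$ with the root $p(\num1)$, and we can use the
argument of \citet{ph70}. In a computation of the root, consider the first
moment when every path from the root to a leaf meets the current set. The atom
just added is a leaf, and the rest of its path is outside the set. Hence each
of the~$m$ subtrees branching off that path meets the set. The memory
exceeds~$m$, and Theorem~2(b) applies.

\head{Example 3.} Let~$\Pi_1$ be the program
\begin{equation}\label{php}
\begin{array}{l}
s(\num0\,..\,X,\,X)\ar q(X),\\
\{r(X,Y)\}\ar s(X,Y),\\
s(X,Y-\num1)\ar s(X,Y)\land Y>\num0\land\no\ r(X,Y),\\
\ar s(X,\num0),\\
\ar r(X,Z)\land r(Y,Z)\land X\neq Y,
\end{array}
\end{equation}
and let~$\Pi_2$ be obtained by adding the constraint
\begin{equation}\label{noq}
\ar q(X)\land X+\num1>\num0.
\end{equation}
The ground rules of~(\ref{noq}) are $\neg q(\num n)$ for $n\geq0$. Given
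$q(\num n)$, each of the pigeons $0,\dots,n$ scans the holes $n,\dots,1$ and
must take one of them, and no hole is taken twice. Consequently no classical
model of the ground rules of~$\Pi_1$ contains $q(\num n)$. Since
$\langle I,J\rangle$ satisfies $\neg q(\num n)$ whenever~$J$ does, the
programs are strongly equivalent.

This equivalence is not provable in $\HTA_2$, even with~(\ref{sqht}). We show,
by a standard argument \citep[cf.][]{ad08}, that $\neg q(\num n)$ has no
derivation of width at most~$k$ if $n\geq3k+2$. For a partial injection~$f$
from pigeons to holes, let~$J_f$ consist of $q(\num n)$ and the atoms
$r(\num i,\num{f(i)})$ and $s(\num i,\num j)$, for all~$i$ in the domain
of~$f$ and $f(i)\leq j\leq n$. A formula \emph{mentions} pigeon~$i$ if it
contains an atom $r(\num i,\cdot)$ or $s(\num i,\cdot)$. Call it \emph{good}
if it is true in~$J_f$ whenever~$f$ is defined on all pigeons that it
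mentions. The ground rules of~$\Pi_1$ are good, and each mentions at most two
pigeons. Suppose that a line~$F$ has good premises, and that~$f$ is defined on
the pigeons mentioned in~$F$. Restrict~$f$ to these pigeons, and then extend
it to those mentioned in the premises. This requires at most $3k+2$ holes, and
does not change the truth value of~$F$. The premises are now true, so
that~$F$ is true. Thus all lines are good, and $\neg q(\num n)$ is not.

\section{Proof of Theorem 1}\label{sec:proof}

\subsection{Plan of the Proof}

Since programs are finite, we may assume that~$\Pi_2$ is a single rule~$R$.
Let $Q({\bf V})$ be $G_R\rar H_R$. Let $P({\bf U})$ be the conjunction of the
similar formulas for the rules of~$\Pi_1$, with their variables made disjoint.
Both formulas are flat, and the implication in the theorem is equivalent in
\Int\ to
\begin{equation}\label{goal}
\forall{\bf U}P({\bf U})\rar\forall{\bf V}Q({\bf V}).
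\end{equation}
An instance of~$Q$ is valid or equivalent to a ground rule of~$R$, and every
ground rule of~$R$ arises in this way. An instance of~$P$ is equivalent to a
conjunction of at most $|\Pi_1|$ members of~$\Gamma$, and every member
of~$\Gamma$ follows from an instance of~$P$.

For the ``if'' parts, we express the existence of derivations by a member of
\Std, and then prove by induction that all their lines hold. The following
lemma takes care of individual steps.

\head{Lemma 1.} {\it For every local formula~$F$ there is a built-in
formula~$\Box F$, with no additional free variables, such that
\begin{itemize}
\item[(i)] if an instance of~$F$ is valid then the corresponding instance
of~$\Box F$ is true;
\item[(ii)] $\Box F\rar F$ is provable in $\HTA_0$.
\end{itemize}}

For the ``only if'' parts we reason classically, and it is convenient to allow
more general lines. A \emph{condition} on a finite set~$D$ of precomputed
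atoms is a set of HT-interpretations such that the membership of
$\langle I,J\rangle$ depends only on $I\cap D$ and $J\cap D$. We call~$D$ its
set of atoms. A propositional formula will be identified with the condition of
satisfying it. Unlike formulas, conditions are closed under complementation,
which we denote by~$-$. A condition follows from others if it contains their
intersection, so that the definition of a derivation applies to conditions.

\head{Lemma 2.} {\it If a formula has a derivation from~$\Gamma$ of width at
most~$k$ whose lines are conditions, then it has one whose lines are formulas.
The same holds for linear derivations.}

\medskip
Consider the one-sorted language that has a symbol for every element of the
set of precomputed terms, and for every function and relation on that set.
Let \Th\ be the set of its true sentences. The symbol~$\N$ stands for the set
of nonnegative numerals, which we identify with the numbers that they denote.

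\head{Lemma 3.} {\it Consider a classical model of \Th, expanded by additional
predicates. If every nonempty subset of its~$\N$ defined by an existential
formula with parameters has a least element, then it satisfies induction for
all Boolean combinations of existential formulas with parameters.}

\medskip
We derive the theorem from the lemmas in the next two subsections, and then
prove the lemmas.

\subsection{From Derivations to Proofs}

\emph{Part (a).} If every ground rule of~$R$ follows from at most~$k$ members
of~$\Gamma$ then, by Lemma~1(i), the sentence
$$\forall{\bf V}\exists{\bf U}_1\cdots{\bf U}_k\,
\Box\big(P({\bf U}_1)\land\dots\land P({\bf U}_k)\rar Q({\bf V})\big)$$
belongs to \Std. By Lemma~1(ii), it implies~(\ref{goal}) in $\HTA_0$.

\medskip\noindent
\emph{Parts (b) and (c).} Assume that every instance $Q({\bf v})$ has, up to
equivalence, a derivation of the required kind of width at most~$k$. Call a
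precomputed term \emph{admissible} for~$\bf v$ if it is a numeral, belongs
to~$\bf v$, or occurs in~$\Pi_1$. Call an atom admissible if its arguments are
admissible and its predicate constant occurs in~$\Pi_1$ or~$R$. Replace all
other atoms in the derivation by~$\bot$. Substitution preserves consequence,
and it does not affect $H_R({\bf v})$. By symbol-safety, a member of~$\Gamma$
that is affected has an unnegated inadmissible atom in its antecedent, so that
it becomes valid. We may therefore assume that all atoms in the derivation are
admissible.

Up to equivalence, there are finitely many propositional formulas in~$k$
letters. Substitute for their letters, in all possible ways, atoms formed from
the predicate constants of~$\Pi_1$ and~$R$ and pairwise distinct variables
$Z_1,Z_2,\dots$, taken in order. Let $\theta_1,\dots,\theta_l$ be the results,
and let $T({\bf Z})$ be the flat formula
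$$\bigwedge_{j=1}^l(Z_0=\num j\rar\theta_j).$$
Every line of the derivation, as well as~$\top$, is equivalent to $T({\bf z})$
for a tuple~$\bf z$ of admissible terms.

Given~$\bf v$, an admissible term can be represented by an integer that
encodes a numeral, a position in~$\bf v$, or a position in the finite list of
precomputed terms of~$\Pi_1$. Using G\"odel's coding of sequences, we obtain a
built-in formula $E({\bf V},C,N,{\bf Z})$ with two properties. For any values
of ${\bf V},C,N$ it is true for exactly one value of~$\bf Z$. For any~$\bf v$
and any tuples ${\bf z}_0,\dots,{\bf z}_m$ of terms admissible for~$\bf v$,
there is a~$c$ such that $E({\bf v},\num c,\num n,{\bf z}_n)$ is true for
$n=0,\dots,m$. Let $L(N)$ be the determinate block
$$\exists{\bf Z}(E({\bf V},C,N,{\bf Z})\land T({\bf Z})),$$
which says that line~$N$ of the sequence coded by~$C$ holds. In part~(b), let
$\textit{Step}(N)$ be
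$$\exists{\bf U}\,\Box\big(L(N)\land P({\bf U})\rar L(N+\num1)\big),$$
and in part~(c) let it be
\begin{multline*}
\exists{\bf U}N_1N_2\big(\num0\leq N_1\leq N\land\num0\leq N_2\leq N\\
\land\Box(L(N_1)\land L(N_2)\land P({\bf U})\rar L(N+\num1))\big).
\end{multline*}
The built-in sentence
\begin{multline}\label{code}
\forall{\bf V}\exists CM\big(M\geq\num0\land\Box L(\num0)
\land\Box(L(M)\rar Q({\bf V}))\\
\land\forall N(\num0\leq N<M\rar\textit{Step}(N))\big)
\end{multline}
is true by Lemma~1(i): let~$C$ code the derivation of $Q({\bf v})$,
with~$\top$ inserted as line~0, and let~$M$ be the number of its last line.
So~(\ref{code}) is an axiom.

Now reason in the deductive system. Assume $\forall{\bf U}P({\bf U})$,
fix~$\bf V$, and take $C$, $M$ as in~(\ref{code}). Lemma~1(ii) allows us to
drop the boxes. In part~(b), this gives the base and the step of induction for
the local formula $N\leq M\rar L(N)$. In part~(c), it gives the base and the
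step for
$$\forall N_1(\num0\leq N_1\leq N\land N_1\leq M\rar L(N_1)).$$
Since the first property of~$E$ is expressed by a member of \Std, this formula
is provably equivalent to the universal block
$$\forall N_1{\bf Z}(\num0\leq N_1\leq N\land N_1\leq M
\land E({\bf V},C,N_1,{\bf Z})\rar T({\bf Z})).$$
In both cases induction yields $L(M)$, and hence $Q({\bf V})$.

\medskip\noindent
\emph{Numerical programs.} If~$R$ is numerical then~$G_R$ implies in \Int\
that each member of~$\bf V$ equals an integer. So~$\bf V$ can be taken to
consist of integer variables, and then~$G_R$ is arithmetical. The same applies
to the rules of~$\Pi_1$. All admissible terms are now numerals, so that we can
take~$\bf Z$ to be integer variables and~$E$ to be arithmetical. Then every
member of \Std\ used above, or in the proof of Lemma~1 below, is arithmetical,
and is therefore an axiom of \HTA.

\subsection{From Proofs to Derivations}

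Assume that~(\ref{goal}) is provable in $\HTA_0$, $\HTA_1$ or $\HTA_2$,
possibly using~(\ref{sqht}).

\medskip\noindent
\emph{Passing to classical logic.} We use the translation~$\gamma$
\citep{fl23b,fl25}. For each predicate constant~$p/n$ introduce a copy~$p'$,
and let~$\mathcal A$ be the set of sentences
$\forall{\bf Z}(p({\bf Z})\rar p'({\bf Z}))$. Let~$F'$ be~$F$ with all these
predicate constants replaced by their copies. The translation leaves atomic
formulas and~$\bot$ unchanged, commutes with $\land$, $\lor$ and quantifiers,
and turns $F\rar G$ into $(\gamma F\rar\gamma G)\land(F'\rar G')$. A classical
model of~$\mathcal A$ is a Kripke model with two worlds and constant domains,
and $\gamma F$ says that~$F$ holds at its root. Such models are sound for
\Int, (\ref{hosoi}) and~(\ref{sqht}), and they satisfy $\gamma F\rar F'$. It
follows from the last fact that the translation of the induction axiom for~$F$
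is implied by~$\mathcal A$ and the induction axioms for $\gamma F$ and~$F'$.
If~$F$ is built-in then $\gamma F$ is classically equivalent to~$F$.

We view the translated formulas as formulas in the language of \Th\ with the
predicates $p$, $p'$ added, by relativizing integer variables to numerals.
Then \Th\ implies \Std, and every built-in formula is equivalent in \Th\ to an
atomic one. So if~$F$ is flat, we can treat $\gamma F$ and~$F'$ as
quantifier-free. The same holds if~$F$ is local, because the bound variables
of a determinate block can be replaced by function symbols that select the
solution of~$G$ when it exists. If~$F$ is a propositional combination of
blocks, then $\gamma F$ and~$F'$ are Boolean combinations of existential
formulas.

Thus $\forall{\bf V}\gamma Q$ is a classical consequence of \Th, $\mathcal A$
and $\forall{\bf U}\gamma P$, together with induction for quantifier-free
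formulas in the case of $\HTA_1$, and for Boolean combinations of existential
formulas in the case of $\HTA_2$.

\medskip\noindent
\emph{Witnesses.} Add new constants~$\bf c$ for the variables~$\bf V$. In the
case of $\HTA_1$, for each quantifier-free $\psi(x)$ and each closed term~$t$
add a \emph{witness constant}~$e$ with the axiom
\begin{equation}\label{switch}
t\in\N\land\psi(0)\land\neg\psi(t)\rar e\in\N\land\psi(e)\land\neg\psi(e+1).
\end{equation}
In the case of $\HTA_2$, for each quantifier-free $\psi(x,{\bf y})$ add a
group of witness constants $e,{\bf d}$ with the axioms
\begin{equation}\label{least}
t\in\N\land\psi(t,{\bf s})\rar e\in\N\land e\leq t\land\psi(e,{\bf d}).
\end{equation}
Here~$\psi$ has no free variables other than those shown. The construction is
repeated~$\omega$ times, so that~$\psi$, and the term~$t$ in~(\ref{switch}),
may contain constants from earlier stages. In~(\ref{least}), $t$ and~$\bf s$
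range over all closed terms of the final language. In the case of $\HTA_0$
there are no witness constants.

The sentence $\gamma Q({\bf c})$ is a classical consequence of \Th,
$\mathcal A$, the witness axioms, and the sentences $\gamma P({\bf t})$ for
closed terms~$\bf t$. Indeed, given a model of these sentences, take the
substructure formed by the values of closed terms. It satisfies \Th, because
\Th\ has Skolem functions. It satisfies $\mathcal A$ and
$\forall{\bf U}\gamma P$. Axioms~(\ref{switch}) ensure that it satisfies
quantifier-free induction, and axioms~(\ref{least}) ensure that Lemma~3
applies to it. So it satisfies the quantifier-free sentence
$\gamma Q({\bf c})$, and so does the given model.

By compactness, a finite set~$W$ of witness axioms and finitely many sentences
$\gamma P({\bf t})$ are sufficient. List the groups of witness constants that
occur in them, along with all groups that these depend on, in order of
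introduction. This is a finite list; number it $1,\dots,r$. (For $\HTA_1$, a
group is a single constant, and we include its axiom in~$W$.) The
formula~$\psi_i$ of the $i$-th group, and its term~$t_i$ in the case
of~(\ref{switch}), contain witness constants from earlier groups only.

Assign precomputed terms~$\bf v$ to~$\bf c$, and let~$w$ be an assignment of
precomputed terms to the listed constants. An HT-interpretation
$\langle I,J\rangle$ then determines a model of \Th\ and~$\mathcal A$ on the
set of precomputed terms, with the predicates~$p$ interpreted by~$I$ and their
copies by~$J$. In this way a quantifier-free sentence expresses a condition,
with no more atoms than the sentence has atomic subformulas. The sentence
$\gamma Q({\bf c})$ expresses $Q({\bf v})$, and $\gamma P({\bf t})$ expresses
an instance of~$P$. From now on, \emph{bounded} means bounded independently
of~$\bf v$ and~$w$. We have shown:
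\begin{itemize}
\item[$(*)$] For any~$\bf v$ and~$w$ there is a set $\Gamma_w\subseteq\Gamma$
of bounded size such that $Q({\bf v})$ follows from~$\Gamma_w$ and the
conditions expressed by~$W$.
\end{itemize}
For $\HTA_0$ the set~$W$ is empty, and part~(a) is proved.

For the other parts, fix~$\bf v$ and write~$Q$ for $Q({\bf v})$. By Lemma~2,
it is enough to find derivations whose lines are conditions. All conditions
considered below have boundedly many atoms. If one of them follows from
boundedly many others, then it has a linear derivation of bounded width from
them: intersect the premises one at a time, and then write the conclusion.

\medskip\noindent
\emph{Part (b).} Linear derivations can be composed. Suppose that
$S_1,\dots,S_m$ is a linear derivation of width~$k$ from a set~$\Delta$, and
that each member of~$\Delta$ has a linear derivation of width at most~$l$
from~$\Gamma$. If~$S_j$ uses a member of~$\Delta$ with the derivation
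$A_1,\dots,A_n$, insert the lines $S_{j-1}\cap A_1,\dots,S_{j-1}\cap A_n$
before~$S_j$ (where~$S_0$ is~$\top$). The result is a linear derivation
from~$\Gamma$ of width at most $k+l$.

Let $C_i(w_1,\dots,w_i)$ be the condition expressed by axiom~(\ref{switch})
for~$e_i$ when $e_1,\dots,e_i$ have the values $w_1,\dots,w_i$, and let
$$D_i(w_1,\dots,w_i)=Q\cup-C_1(w_1)\cup\dots\cup-C_i(w_1,\dots,w_i).$$
We show, for $i=r,\dots,0$, that all conditions $D_i(w_1,\dots,w_i)$ have
linear derivations of bounded width from~$\Gamma$. This is sufficient,
since~$D_0$ is~$Q$. For $i=r$ the claim follows from~$(*)$.

To pass from~$i$ to $i-1$, fix $w_1,\dots,w_{i-1}$. Write~$D$ for
$D_{i-1}(w_1,\dots,w_{i-1})$, $D(j)$ for $D_i(w_1,\dots,w_{i-1},j)$, and
$\Psi(j)$ for the condition expressed by $\psi_i(j)$. If the value of~$t_i$ is
not in~$\N$ then $D=D(0)$. Otherwise, let~$n$ be that value. For $j\in\N$,
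$$D(j)=D\cup\big(\Psi(0)\cap-\Psi(n)\cap(-\Psi(j)\cup\Psi(j+1))\big).$$
Consequently
$$D\cup\Psi(0),\quad D\cup\Psi(1),\quad\dots,\quad D\cup\Psi(n),\quad D$$
is a linear derivation of bounded width from the conditions $D(j)$. Its first
and last lines use $D(0)$, and the line $D\cup\Psi(j+1)$ uses $D(j)$. It
remains to compose it with the derivations of the conditions $D(j)$.

\medskip\noindent
\emph{Part (c).} We correct guesses for the witnesses step by step, as in
Hilbert's substitution method and in witnessing by local search \citep{bk94}.
A \emph{state} is an assignment~$w$ in which the value~$e_i^w$ of each~$e_i$
belongs to $\N\cup\{\textit{sup}\}$. Its \emph{rank} is the tuple
$(e_1^w,\dots,e_r^w)$. Ranks are well-ordered lexicographically. Let $S(w)$ be
the intersection of the conditions expressed under~$w$ by the sentences
$\psi_i(e_i,{\bf d}_i)$, over all~$i$ with $e_i^w\in\N$.

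Consider an axiom~(\ref{least}) from~$W$ that belongs to the $i$-th group, and
suppose that $t^w\in\N$ and $t^w<e_i^w$. The corresponding \emph{correction}
of~$w$ is the state~$w'$ that agrees with~$w$ on the groups before the $i$-th,
assigns $t^w,{\bf s}^w$ to $e_i,{\bf d}_i$, and assigns \emph{sup} to all
later constants. A state has at most~$|W|$ corrections, and they have smaller
ranks.

We claim that $Q\cup-S(w)$ follows from~$\Gamma_w$ and the conditions
$Q\cup-S(w')$ for the corrections~$w'$ of~$w$. Otherwise, some
HT-interpretation satisfies~$\Gamma_w$ and belongs to $S(w)$, but belongs
neither to~$Q$ nor to any $S(w')$. Take any axiom~(\ref{least}) from~$W$, say
of the $i$-th group, whose antecedent holds for this HT-interpretation
under~$w$. If $t^w<e_i^w$ then the HT-interpretation belongs to $S(w')$ for
the corresponding correction, because $\psi_1,\dots,\psi_i$ contain only
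constants on which~$w$ and~$w'$ agree. Hence $e_i^w\leq t^w$. Then
$e_i^w\in\N$, and $\psi_i(e_i,{\bf d}_i)$ holds by the definition of $S(w)$.
Thus all of~$W$ holds, which contradicts~$(*)$.

By induction on rank, every condition $Q\cup-S(w)$ has a derivation
from~$\Gamma$: concatenate the derivations for the corrections of~$w$, and
append the lines needed to apply the claim. The appended lines have boundedly
many atoms, with the same bound for every state. So the width is bounded. For
the state that assigns \emph{sup} to all constants, $Q\cup-S(w)$ is~$Q$.

\subsection{Proof of Lemma 1}

Assume first that~$F$ is flat, so that it is a propositional combination of
built-in formulas~$G_j$ and atomic formulas~$A_i$ with predicate
constants~$p/n$. Consider the formulas~$G_j$ and the equalities between
corresponding arguments of any two~$A_i$ with the same predicate constant. A
\emph{case} is a conjunction that contains each of these formulas or its
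negation. The disjunction of all cases is provable from \Std.

For a case~$\delta$, form a propositional formula~$F_\delta$ from~$F$ as
follows. Replace each~$G_j$ by~$\top$ or~$\bot$ according to~$\delta$, and
replace the~$A_i$ by letters, identifying two letters whenever~$\delta$ says
that the atoms have the same predicate constant and equal arguments.
Let~$\Box F$ be the disjunction of the cases for which~$F_\delta$ is valid.

For any values of the variables, exactly one case~$\delta$ is true. The
corresponding instance of~$F$ is equivalent to~$F_\delta$ with distinct
precomputed atoms in place of distinct letters. This gives~(i).
If~$F_\delta$ is valid then its substitution instances are provable
from~(\ref{hosoi}), and under the assumption~$\delta$ one of them is
equivalent to~$F$ in \Int. This gives~(ii).

Now let~$F$ be local, with the determinate blocks
$\exists{\bf V}_i(G_i\land F_i)$, where the tuples~${\bf V}_i$ are disjoint
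and occur nowhere else. Let~$F_0$ be the flat formula obtained by erasing the
quantifiers $\exists{\bf V}_i$, and let~$G$ be the conjunction of the formulas
$(\exists{\bf V}_iG_i)\rar G_i$. For any values of the free variables of~$F$,
some values of the~${\bf V}_i$ make~$G$ true. The uniqueness of solutions
of~$G_i$ is expressed by a member of \Std, so that $G\rar(F\lrar F_0)$ is
provable in $\HTA_0$, and its instances are valid. Hence we can take~$\Box F$
to be $\exists{\bf V}_1{\bf V}_2\cdots(G\land\Box F_0)$.

\subsection{Proof of Lemma 2}

For a condition~$S$ on~$D$, let
$S^\circ=\{\langle I,J\rangle\in S:\langle J,J\rangle\in S\}$. This is a
condition on~$D$, and if it excludes $\langle J,J\rangle$ then it excludes
$\langle I,J\rangle$ for all $I\subseteq J$. Every set of HT-interpretations
over a finite signature with this property is the set of models of a formula
of that signature \citep[Theorem~2]{cf07}. The operation $S\mapsto S^\circ$ is
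monotone, commutes with intersections, and leaves formulas unchanged. So
applying it to every line turns a derivation into a derivation of the same
formula, in which each line uses the same premises.

\subsection{Proof of Lemma 3}

This is a version of a theorem of \citet{buss95}; a related argument is used
by \citet{gkt25}. Let $\varphi(x)$ be a Boolean combination of existential
formulas $A_1(x),\dots,A_m(x)$. The \emph{weight} of~$x$ is the number of
these formulas that it satisfies. Note that a nonempty existentially definable
subset of~$\N$ with an upper bound~$b$ has a greatest element, as we see by
substituting $b-x$ for~$x$.

We prove the following for $j=0,\dots,m+1$. If $a<b$ are in~$\N$,
$\varphi(a)$ holds, $\varphi(b)$ fails, and all points strictly between~$a$
and~$b$ have weight less than~$j$, then $\varphi(x)\land\neg\varphi(x+1)$ for
some $x\in\N$. The case $j=m+1$ gives the lemma.

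For $j=0$ we have $b=a+1$. To pass from~$j$ to $j+1$, assume that all weights
in the open interval $(a,b)$ are at most~$j$. In this interval, a point that
satisfies~$j$ of the formulas~$A_i$ falsifies the others. So the points of
weight~$j$ in the interval are defined by a disjunction of conjunctions of
the~$A_i$, and so are those among them that satisfy~$\varphi$. Both sets are
existentially definable. Let~$a'$ be the greatest point of weight~$j$ in
$(a,b)$ that satisfies~$\varphi$, or~$a$ if there is none. Let~$b'$ be the
least point of weight~$j$ in $(a',b)$, or~$b$ if there is none. Then
$\varphi(a')$ holds, $\varphi(b')$ fails, and all weights in $(a',b')$ are
less than~$j$.

\section{Proof of Theorem 2}\label{sec:pos}

\emph{Part (a).} In view of Theorem~1(c), it is enough to show that the ground
rules $B\rar h$ of one program that follow from the ground rules of the other
have derivations of bounded width. The atom~$h$ belongs to the least set that
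contains~$B$ and is closed under the latter ground rules. Derive $B\rar a$ for
the atoms~$a$ needed to generate~$h$, in the order of generation. If $a\in B$
then this formula is valid. If~$a$ is generated by
$a_1\land\dots\land a_m\rar a$, use the lines $B\rar a_j$ to derive
$B\rar a_1\land\dots\land a_j$ for $j=1,\dots,m$, and then $B\rar a$. The
number of atoms in each line is bounded, because~$|B|$ and~$m$ are.

\medskip\noindent
\emph{Part (b).} We apply Theorem~1(b). If $B_1,\dots,B_m$ are the successive
sets in a computation of~$h$ from~$B$ with memory~$k$, then
$B\rar B_1,\dots,B\rar B_m,\ B\rar h$ is a linear derivation of width at
most~$2k$.

For the converse we extract a pebbling from a derivation, as \citet{bs09} does
for resolution. In the black-white pebble game on a finite acyclic digraph, a
white pebble can be placed, and a black pebble removed, at any time. A black
pebble can be placed on a vertex, or a white pebble removed from it, only when
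all its immediate predecessors carry pebbles. The game starts without pebbles,
and the goal is to end with a single black pebble on a given vertex. If this
can be done with~$l$ pebbles, then it can be done with $O(l^2)$ black pebbles
and no white ones \citep{mey81}.

Let $F_1,\dots,F_n$ be a linear derivation of $B\rar h$ of width at most~$k$,
in which~$F_i$ uses the ground rule~$A_i$. (Take~$A_i$ to be~$\top$ if none is
used, and~$F_0$ to be~$\top$.) Let~$D_i$ be the set of atoms of $B$,
$F_{i-1}$, $A_i$ and~$F_i$. Its size is at most a number~$l$ that depends only
on~$k$ and the programs. A \emph{spell} of an atom~$a$ is a pair consisting
of~$a$ and a maximal interval of indices~$i$ such that $a\in D_i$.

Mark the spells of the atoms in~$B$, and give them the time~1. Then repeat the
following as long as possible. If, among the spells containing~$i$, those of
the atoms in the antecedent of~$A_i$ are marked and that of its consequent is
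not, then mark the latter, give it the time~$i$, and draw edges to it from the
former. The marked spells form an acyclic digraph.

Let~$J_i$ be the set of atoms that have a marked spell containing~$i$. It
satisfies~$A_i$ classically, and for $i>1$ it agrees with~$J_{i-1}$ on the
atoms of~$F_{i-1}$. By induction, $J_i$ satisfies~$F_i$. Since
$B\subseteq J_n$, the spell of~$h$ that contains~$n$ is marked.

We can pebble that spell with~$l$ pebbles. For $i=1,\dots,n$, place white
pebbles on the marked spells that begin at~$i$; replace white by black on
those with the time~$i$; and remove the pebbles, which are now black, from
those that end at~$i$, except for the goal. Hence the goal can be reached with
$O(l^2)$ black pebbles. In the course of that game, the sets consisting of~$B$
and the atoms of the pebbled spells form a computation of~$h$ from~$B$ with
memory $O(l^2)$.

\section{Provability Is Harder than Strong Equivalence}\label{sec:compl}

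The ground rules of a numerical program can be effectively enumerated, because
the formulas~$G_R$ are existential. Strong equivalence of numerical programs
is therefore~$\Pi^0_2$: it says that every ground rule of either program has a
derivation. The definition of \HTA\ gives no similar bound for provability,
since its set of axioms is not in the arithmetical hierarchy at all. Theorem~1
allows us to locate provability exactly.

\head{Theorem 3.} {\it For each of the systems \HTA, $\HTA_0$, $\HTA_1$,
$\HTA_2$, the set of pairs of numerical programs $\Pi_1$, $\Pi_2$ such that
$\tau^*\Pi_1\lrar\tau^*\Pi_2$ is provable is $\Sigma^0_3$-complete. Hardness
holds even for pairs that are known to be strongly equivalent.}

\medskip
Each criterion in Theorem~1 has the form ``for some~$k$, for every ground
rule, there exists a derivation such that\dots,'' and is thus~$\Sigma^0_3$.

For hardness, let~$W_e$ be the $e$-th recursively enumerable subset of~$\N$.
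The set of indices~$e$ such that~$W_e$ is cofinite is $\Sigma^0_3$-complete
\citep{soa87}. There is a polynomial~$g$ with integer coefficients such that,
for $e,n\geq0$, $n\in W_e$ iff $g(e,n,{\bf y})=0$ for some integers~$\bf y$
\citep{mat93}. Make program~(\ref{php}) numerical by replacing each
variable~$X$ with $X+\num0$. This only removes ground rules that contain
non-numerals, which play no part in Example~3. Let~$\Pi_1^e$ be the result of
adding to this program the constraint
$$\ar q(X)\land X+\num1>\num0\land g(\num e,X,{\bf Y})=\num0,$$
whose ground rules are $\neg q(\num n)$ for $n\in W_e$. Let~$\Pi_2^e$
be~$\Pi_1^e$ with~(\ref{noq}) added. As in Example~3, these programs are
strongly equivalent.

If~$W_e$ is cofinite then all but finitely many ground rules of~$\Pi_2^e$ are
ground rules of~$\Pi_1^e$, and each of the others follows from finitely many
ground rules of~$\Pi_1^e$. By the corollary, the equivalence is provable in
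\HTA. If~$W_e$ is not cofinite then for every~$k$ there is an $n\geq3k+2$
outside~$W_e$. For this~$n$, the sets~$J_f$ from Example~3 satisfy the ground
rules of the new constraint, so that $\neg q(\num n)$ still has no derivation
of width at most~$k$. By Theorem~1(c), the equivalence is not provable in
$\HTA_2$. The same reduction thus works for all four systems.

\section{Future Work}\label{sec:future}

In the proof of Theorem~1(b), determinate blocks are used to decode sequences.
If induction is restricted to flat formulas, then the arguments of atoms can
depend on the induction variable only polynomially. Which derivations
correspond to that schema?

Symbol-safety guarantees that a derivation needs only boundedly many
non-numerals, so that it can be coded by an integer. We have not characterized
provability in $\HTA_1$ and $\HTA_2$ for programs without this property. It
would also be interesting to have similar criteria for programs with counting
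\citep{fl25}, where grounding no longer produces formulas of bounded size.

\end{document}
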